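# Level Repulsion and Second-Order Equivalents for the Twin Outliers of Conjugate Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate kernel (CK) of a random one-layer network can have outlier eigenvalues even when its input is pure noise. Cranston, Wang, Kemp and Mahoney found that, for Gaussian weights and XOR data, two such outliers of different origin converge to the same point. We determine how they split. In the proportional regime, for every Lipschitz activation, each cluster of CK outliers and its eigenvectors are described at scale $n^{-1/2}$ by an explicit Gaussian matrix of size two or four. The twin outliers repel, their eigenvectors mix at a random angle, and the largest eigenvalue of the supercritical pure-noise CK has a non-Gaussian limit. The gap depends on the third moment and the fourth Hermite coefficient of the activation, which linear and quadratic equivalents do not see. It also depends on the XOR signal at finite signal-to-noise ratio, even below the spectral threshold.

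## 1 Introduction

Outliers of neural network kernels are commonly read as evidence of structure in the data, so it matters which outliers the network creates by itself. Existing theory locates these outliers but does not give their distribution.

We study the conjugate kernel $K=N^{-1}\sigma(WX)^\top\sigma(WX)$, where $W\in\mathbb R^{N\times d}$ is Gaussian, $X\in\mathbb R^{d\times n}$ is an XOR Gaussian mixture, and $n\asymp d\asymp N$. At zero signal-to-noise ratio (SNR) this is the model of Pennington and Worah [PW17].

Cranston, Wang, Kemp and Mahoney [CWKM26] identified up to four outliers of $K$. Two come from the XOR signal. The other two are *architectural*: one comes from the mean of the features and one from their covariance. These two have the same limit. Informally, the neuron lengths and the sample lengths each add a rank-one term to $\sigma(WX)$, and both kinds of length fluctuate as in dimension $d$. This coincidence raises a question.

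> *Do the two architectural outliers cross or repel, and what does the distance between them measure?*

They repel. Their distance has order $n^{-1/2}$, and its law involves a deterministic coupling between the two spikes, which we compute in closed form.

### 1.1 Our Approach

The quadratic equivalent of [CWKM26] is proved with an error of order $n^{-1/4}$, which is too large to resolve the gap. We build a *second-order equivalent* for the outlier cluster alone. It is a small matrix of the form

$$
\underbrace{\text{population fluctuation}+\text{population drift}}_{\text{from the data }X}\;+\;\underbrace{\text{sampling fluctuation}+\text{skewness drift}}_{\text{from the weights }W}.
$$

The first two terms come from expanding $\mathbb E[K\mid X]$ to accuracy $n^{-1+o(1)}$. The last two come from replacing the neurons, one at a time, by Gaussian vectors. Each replacement leaves a bias of order $1/N$, and these biases add up to the skewness drift.

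### 1.2 Our Contributions

1. **A limit law for every outlier cluster.** Theorem 3 gives the joint law of eigenvalues and eigenvector directions. It covers ReLU, outliers inside spectral gaps, and the fourfold collision excluded in [CWKM26].
2. **Repulsion and a non-Gaussian top eigenvalue.** Corollary 4 gives the law of the architectural gap and mixing angle.
3. **Limits of Gaussian equivalence.** Activations with identical linear and quadratic equivalents can have different gap laws (Section 6).
4. **A transfer theorem for deterministic data.** Theorem 6 turns an isolated, delocalized spike cluster of $\mathbb E[K\mid X]$ into a fluctuation law for $K$.

| Cluster | Limiting matrix | Mixing angle | Determined by the first two Hermite coefficients? |
|---|---|---|---|
| Architectural pair | noncentral, unequal variances | non-uniform | No |
| XOR pair | GOE | uniform | Yes |

## 2 Additional Literature Review

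**Outliers of conjugate kernels.** Benigni and Péché [BP22] explained architectural outliers by a rank-two surrogate and determined the limit of the largest eigenvalue. Wang, Wu and Fan [WWF24] found the locations and overlaps of data-induced outliers. The closest work is [CWKM26, Theorem 3]. All three give first-order limits.

**Local laws and edge statistics.** Local laws under quadratic-form concentration are proved in [WWF24, FMPW26, MM26]. Tracy–Widom laws at regular edges followed in [CL26] and in arXiv:2612.21535 and arXiv:2612.24223. To our knowledge, no limit law was known for separated CK outliers.

**Fluctuations of spikes.** For linear models, repeated spikes fluctuate as eigenvalues of small random matrices [BY08, BGM11]. A third-moment drift occurs for deformed Wigner matrices [KY14], and Lee and Lee [LL25] treat entrywise transforms of spiked Wigner matrices. These results rely on independent entries or on independence between spike and bulk, and the CK has neither. Combining Lindeberg replacement with a central limit theorem for projections of random features is an idea from the Gaussian equivalence literature, notably [HL23]. Our kernel expansion refines that of El Karoui [EK10].

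## 3 Notations and Preliminaries

**Model.** The entries of $W$ are independent $\mathcal N(0,1)$. The columns of $X$ are $x_j=d^{-1/2}(\mu_j+z_j)$, with $z_j\sim\mathcal N(0,I_d)$ independent of each other and of $W$. The deterministic means $\mu_j$ take each of the values $\pm ru_1,\pm ru_2$ exactly $n/4$ times, where $u_1,u_2$ are orthonormal. Throughout, $\xi\sim\mathcal N(0,1)$.

**Assumption 1.** The activation $\sigma$ is Lipschitz, $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$.

**Assumption 2.** The SNR $r^2\ge0$ is fixed, and $\phi=n/N$ and $\psi=n/d$ converge to limits in $(0,\infty)$.

Centering constants use the actual ratios. Limit laws and strict inequalities refer to their limits. With monic Hermite polynomials, put
$$\sigma_k=\mathbb E[\mathrm{He}_k(\xi)\sigma(\xi)],\qquad b=\sigma_1,\qquad c=\sigma_2,\qquad \kappa=1+r^2/2,\qquad \rho=1-1/\kappa .$$

**Spike directions.** Let $\chi_j=\sqrt d\,(u_1^\top x_j,u_2^\top x_j)$, and let $t_j$ be the squared length of the component of $x_j$ orthogonal to $u_1,u_2$. Put $d'=d-2$ and
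$$\delta_j=\frac{dt_j-d'}{\sqrt{2d'}},\qquad e_j=\big(1,\ \delta_j,\ \chi_j/\sqrt\kappa\big)\in\mathbb R^4 .$$
Let $U\in\mathbb R^{n\times4}$ have rows $e_j^\top/\sqrt n$. Its four columns carry the *strengths*
$$\theta_1=\theta_2=\tau:=c^2\psi/2,\qquad \theta_3=\theta_4=\beta:=b^2\psi\kappa .$$

**Bulk and outlier map.** Let $\nu$ be the image of the Marchenko–Pastur law $\mathrm{MP}_\psi$ under $x\mapsto1-b^2+b^2x$. The limiting spectral law of $K$ is $\mu=\mathrm{MP}_\phi\boxtimes\nu$. For $\theta>0$ with $\theta\ne b^2\psi$, define
$$\omega=\frac{b^2\psi}{\theta-b^2\psi},\qquad \Lambda=1+\theta+b^2\omega,\qquad \lambda=\Lambda\Big(1-\phi+\frac{\phi\Lambda}{\theta}\Big).$$
A dot denotes $\partial_\theta$, so $\dot\Lambda=1-\omega^2/\psi$. We call such a $\theta$ *supercritical* if $\dot\Lambda>0$ and $\dot\lambda>0$.

**Conventions.** A GOE matrix has off-diagonal variance $1$ and diagonal variance $2$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $\mathbb P(|Y|>n^\varepsilon a)=O(n^{-D})$ for all $\varepsilon,D>0$. We write $Y=\widetilde O(a)$ if $Y=O_{\mathbb P}(n^\varepsilon a)$ for all $\varepsilon>0$. Matrix errors are in operator norm unless stated otherwise.

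## 4 Main Results

### 4.1 A Gaussian Matrix for Every Outlier Cluster

For supercritical $\theta$, put
$$v=\frac{1-\phi+2\phi\Lambda/\theta}{\dot\lambda},\qquad 
\mathsf C=\begin{pmatrix}1&0&\rho&\rho\\0&\phi&0&0\\ \rho&0&\rho^2&\rho^2\\ \rho&0&\rho^2&\rho^2\end{pmatrix}.$$
Appendix A shows that $v\ge1+\phi$. When $\theta=\tau$, let $\tilde\sigma(x)=\sigma(x)+\omega bx$ and define the *coupling*
$$
\mathfrak m=\sqrt{2\psi}\left(1+\frac{r^2}{2}+\frac{3\sigma_4}{4c}+\frac{1+\phi}{\tau}\,\mathbb E\big[\xi\sigma'(\xi)\tilde\sigma(\xi)\big]+\frac{\phi}{c\psi\tau}\,\mathbb E\big[\tilde\sigma(\xi)^3\big]\right).\tag{4.1}
$$

**Theorem 3.** Under Assumptions 1 and 2, the following hold.

**(i) (Locations.)** Every eigenvalue of $K$ lies within $o_{\mathbb P}(1)$ of
$$\operatorname{supp}\mu\cup\{0\}\cup\{\lambda(\theta):\theta\in\{\tau,\beta\}\text{ is supercritical}\}.$$

Now fix a supercritical $\theta\in\{\tau,\beta\}$. Let $J=\{a:\theta_a=\theta\}$ and $k=|J|$, and let $U_J$ consist of the corresponding columns of $U$.

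**(ii) (Eigenvectors.)** With probability tending to one, a small fixed neighborhood of $\lambda$ contains exactly $k$ eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_k$ of $K$. Their orthonormal eigenvectors $\widehat V\in\mathbb R^{n\times k}$ satisfy
$$U_J^\top\widehat V=(\Lambda\dot\lambda/\lambda)^{1/2}\,O_n+o_{\mathbb P}(1)$$
for a random orthogonal matrix $O_n$.

**(iii) (Fluctuations.)** We have
$$O_n\operatorname{diag}\Big(\frac{\sqrt n\,(\hat\lambda_i-\lambda)}{\theta\dot\lambda}\Big)O_n^\top\ \Rightarrow\ \mathcal X=(\mathcal X_{aa'})_{a,a'\in J}.$$
The matrix $\mathcal X$ is symmetric, with independent Gaussian entries on and above the diagonal, and
$$\operatorname{Var}\mathcal X_{aa'}=(1+\mathbf 1_{a=a'})(v-\mathsf C_{aa'}).$$
All entries are centered, except that $\mathbb E\mathcal X_{12}=\mathfrak m$ when $\theta=\tau$.

*Remark.* Two first-order constants differ from those printed in [CWKM26, Theorem 3]. The XOR strength there is $b^2\psi r^2/2$. Our additional $b^2\psi$ comes from the noise along $u_1,u_2$, and gives the location found for Gaussian mixtures in [WWF24]. Our squared overlap with the constant vector also has an additional factor $\dot\Lambda$, which equals one when $b=0$.

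### 4.2 The Architectural Pair

When $k=2$, write the first column of $O_n$ as $(\cos\alpha_n,\sin\alpha_n)$. We record the gap and the mixing angle in one complex number,
$$\zeta_n=\frac{\sqrt n\,(\hat\lambda_1-\hat\lambda_2)}{2\theta\dot\lambda}\,e^{2i\alpha_n}.$$
Below, $\xi_1,\xi_2$ are independent standard Gaussians.

**Corollary 4.** Suppose $\theta=\tau$ is supercritical and $\tau\ne\beta$.

**(i) (Gap and angle.)** $\ \zeta_n\Rightarrow\zeta=\sqrt{v-(1+\phi)/2}\;\xi_1+i(\mathfrak m+\sqrt v\,\xi_2)$.

**(ii) (Repulsion.)** As $t\downarrow0$,
$$\mathbb P(|\zeta|\le t)\sim\frac{e^{-\mathfrak m^2/(2v)}}{2\sqrt{v\,(v-(1+\phi)/2)}}\;t^2 .$$

**(iii) (Top eigenvalue.)** The limit of $\sqrt n(\hat\lambda_1-\lambda)$ is not Gaussian. If $r=0$ and $c^2>2b^2$, then $\hat\lambda_1$ is the largest eigenvalue of $K$ with probability tending to one.

Two outliers that crossed freely would give a probability of order $t$ in (ii). By (i), neither eigenvector can be assigned to the mean or to the covariance mechanism, even in the limit.

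### 4.3 The XOR Pair

**Corollary 5.** Suppose $\theta=\beta$ is supercritical and $\beta\ne\tau$. Then $\zeta_n\Rightarrow\sqrt{v-\rho^2}\,(\xi_1+i\xi_2)$. The gap therefore follows the Wigner surmise, and the mixing angle is uniform modulo $\pi$ and independent of the gap.

The two pairs collide when $c^2=b^2(2+r^2)$. Theorem 3 then applies with $k=4$.

## 5 Proof Strategy for Main Results

For $w\sim\mathcal N(0,I_d)$, define
$$g=\sigma(X^\top w),\qquad m=\mathbb E_wg,\qquad \Phi=\mathbb E_wgg^\top,\qquad \mathcal T(A)=n^{-1/2}\operatorname{Cov}_w(g,\,g^\top Ag).$$
Given $X$, the CK is an average of $N$ independent copies of $gg^\top$. We treat this randomness first.

**Theorem 6 (Transfer).** Let $\sigma$ be Lipschitz, let $X$ be deterministic, and let $\phi=n/N$ converge in $(0,\infty)$. Assume the following.

- (a) $\|X\|$ and $\|m\|$ are bounded, $\max_j|\|x_j\|-1|\to0$, and the spectral law of $\Phi$ converges to some $\nu\neq\delta_0$.
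- (b) A sequence $\Lambda$ converges to a positive limit, and a fixed neighborhood of that limit contains exactly $k$ eigenvalues of $\Phi$. Their eigenspace has an orthonormal basis $V$ such that $\max|V_{ja}|\to0$ and $\mathcal P=\sqrt n(V^\top\Phi V-\Lambda I)$ is bounded.
- (c) $h:=1-\phi\int t^2(\Lambda-t)^{-2}\nu(dt)>0$. With $\Phi_\perp=(I-VV^\top)\Phi$, we have $V^\top m\to\mathbf p$ and $V^\top\mathcal T((\Lambda-\Phi_\perp)^{-1})\to\mathbf q$.

Set $\lambda_n=\Lambda\big(1+N^{-1}\operatorname{Tr}\Phi_\perp(\Lambda-\Phi_\perp)^{-1}\big)$ and $\varphi=\Lambda h/\lambda_n$. With probability tending to one, $K$ has exactly $k$ eigenvalues $\hat\lambda_i$ in a small fixed neighborhood of $\lambda_n$. There are orthogonal matrices $O_n$ such that their eigenvectors satisfy $a^\top\widehat V=\sqrt\varphi\,a^\top VO_n+o_{\mathbb P}(1)$ for deterministic unit vectors $a$, and
$$O_n\operatorname{diag}\big(\sqrt n(\hat\lambda_i-\lambda_n)\big)O_n^\top-h\mathcal P\ \Rightarrow\ h\phi(\mathbf p\mathbf q^\top+\mathbf q\mathbf p^\top)+h\sqrt\phi\,\mathcal G .$$
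Here $\mathcal G$ is a centered symmetric Gaussian matrix with
$$\operatorname{Var}\operatorname{Tr}(B\mathcal G)=2\Lambda^2h^{-1}\operatorname{Tr}B^2-2(\mathbf p^\top B\mathbf p)^2\quad\text{for symmetric }B.$$

The next result computes the inputs of Theorem 6 for XOR data. Replacing $\sigma(x)$ by $\pm\sigma(\pm x)$ changes neither the law of $(K,X)$ nor (4.1), so we assume $b,c\ge0$ in the proofs. Let $\mathbf e_a$ be the coordinate vectors of $\mathbb R^4$ restricted to $J$. Write $\gamma=\mathbb E[\xi\sigma'(\xi)\tilde\sigma(\xi)]$ and $\mathsf g(x)=\int(x-t)^{-1}\nu(dt)$.

**Proposition 7 (Population cluster).** Under Assumptions 1 and 2, condition (a) holds in probability. If $x\notin\operatorname{supp}\nu$ and $\theta_a\mathsf g(x)\ne1$ for all $a$, then with probability tending to one $\Phi$ has no eigenvalue near $x$. For supercritical $\theta\in\{\tau,\beta\}$, conditions (b) and (c) hold in probability, and:

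**(i)** $U_J^\top V\to\dot\Lambda^{1/2}I$, $\ \mathbf p=(\theta\dot\Lambda)^{1/2}\mathbf e_2$, and $\lambda_n=\lambda+\widetilde O(1/n)$.

**(ii)** $\mathcal P/(\theta\dot\Lambda)$ converges to a symmetric matrix with independent Gaussian entries. Their variances are $(1+\mathbf 1_{a=a'})(1/\dot\Lambda-\mathsf C^0_{aa'})$, where $\mathsf C^0$ is $\mathsf C$ with $\phi$ replaced by $0$. The only nonzero mean is that of the $(1,2)$ entry, which is
$$\sqrt{2\psi}\,\Big(\kappa+\frac{3\sigma_4}{4c}+\frac{\gamma}{\tau}\Big).$$

**(iii)** $\mathbf q=\theta^{-1}\dot\Lambda^{1/2}\big(\mathbb E\tilde\sigma(\xi)^3+c\psi\gamma\big)\mathbf e_1$.

Thus $\mathbf p$ points along one architectural spike and $\mathbf q$ along the other, so the skewness drift couples them. Appendices B and C prove these two results, and Appendix D combines them.

## 6 Examples: Varying Knobs

The numbers below are evaluations of our formulas, not simulations. Let $f_\alpha$ be the centered and normalized $\cos(\alpha x)$, as in [BP22]. It has $b=0$, $c^2=\alpha^4/(\cosh\alpha^2-1)$ and $\sigma_4/c=-\alpha^2$.

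**Knob I: activation.** The centered and normalized $|x|$ has $b=0$, $c^2=2/(\pi-2)$ and $\sigma_4/c=-1$. It shares $b$ and $c^2$ with $f_\alpha$ at $\alpha^2\approx1.27$, so the two have the same bulk, outlier locations and eigenspace overlaps. At $r=0$, however, $\mathfrak m/\sqrt{2\psi}$ tends to $1/4$ for the first and to about $0.05$ for the second as $\psi\to\infty$. For large $\psi$ their typical gaps differ by a factor of about five. No equivalent that sees only $b$ and $c$ can reproduce both.

**Knob II: SNR.** The coupling is $\mathfrak m(0)+r^2\sqrt{\psi/2}$. The architectural pair therefore responds to the signal at finite SNR, even when there is no XOR outlier. The signal enters through the mean squared sample length, which is the same in both classes, so it does not reveal the labels. If $\mathfrak m(0)<0$, as for $f_\alpha$ with $\alpha^2>4/3$ and large $\psi$, increasing the SNR first narrows the gap and then widens it.

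**Knob III: dimensions.** The right panel of Figure 4 in [CWKM26] uses $f_{1.5}$ with $n=6000$, $N=d=1000$ and $r=0$. There $\lambda\approx12.5$, $v\approx16.0$ and $\mathfrak m\approx1.37$. Corollary 4 predicts a root-mean-square gap of about $0.36$, against a distance of $0.60$ from $\lambda$ to the bulk edge.

**Two consistency checks.** At $r=0$, exchanging $W$ and $X$ must preserve $\mathfrak m/\sqrt n$. Formula (4.1) does so, although the two parts of its factor $1+\phi$ come from separate computations. Formally setting $r=r_0n^{1/4}$ gives strengths $\tau(1\pm r_0^2\sqrt{\psi/2})$, which match [CWKM26, Theorem 5] to first order in $r_0^2$.

## 7 Conclusion

The two architectural outliers form an avoided crossing, with a coupling that records information absent from their common limit. Our results require Gaussian weights and a fixed distance from the BBP threshold. The critical window remains open.

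## Appendix A. Preliminaries

### A.1 Transforms and the Local Law

Let $s(\cdot)$ be the Stieltjes transform of $\tilde\mu=\phi\mu+(1-\phi)\delta_0$, and put
$$\mathsf z(s)=-\frac1s+\phi\int\frac{t}{1+ts}\,\nu(dt).$$
By [SC95, Theorems 4.1–4.2], $s(\cdot)$ maps $\mathbb R\setminus\operatorname{supp}\tilde\mu$ bijectively onto $\{s\ne0:-1/s\notin\operatorname{supp}\nu,\ \mathsf z'(s)>0\}$, with inverse $\mathsf z$.

The same result applies to $\mathrm{MP}_\psi$, whose inverse Stieltjes transform is $-1/s+1/(1+\psi s)$. Taking $s=-b^2/\theta$ gives
$$x\notin\operatorname{supp}\nu\ \text{ and }\ \theta\mathsf g(x)=1\quad\iff\quad x=\Lambda(\theta)\ \text{ and }\ \dot\Lambda>0 .\tag{A.1}$$
For $b=0$ this is immediate. When (A.1) holds, substitution and differentiation give
$$-\mathsf g'(\Lambda)=\frac1{\theta^2\dot\Lambda},\qquad \mathsf z(-1/\Lambda)=\lambda,\qquad \mathsf z'(-1/\Lambda)=\Lambda^2h,\qquad h=\frac{\dot\lambda}{\dot\Lambda}.\tag{A.2}$$

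Let $\theta$ be supercritical. The identity $\theta\omega=b^2\psi(1+\omega)$ gives $\Lambda-(1-b^2)=\theta(1+\omega/\psi)$. This is positive, since $\omega<0$ forces $1<|\omega|<\omega^2<\psi$. Also $\lambda/\Lambda=1+\phi\int t(\Lambda-t)^{-1}\nu(dt)\ge h>0$. Differentiating the definition of $\lambda$ gives
$$v=\frac1{\dot\Lambda}+\frac\phi h\Big(\frac{\Lambda}{\theta\dot\Lambda}\Big)^2.\tag{A.3}$$
Since $\dot\Lambda,h\le1$ and $\Lambda-\theta\dot\Lambda=1-b^2+b^2(1+\omega)^2\ge0$, we get $v\ge1+\phi$.

**Fact 8** ([WWF24, Theorems 9–10]; [FMPW26, Theorems 2.5 and 2.10]). Let $g_1,\dots,g_N\in\mathbb R^n$ be independent, with $n\asymp N$ and $\mathbb Eg_ig_i^\top=\Phi$. Suppose $\|\Phi\|$ is bounded, a positive fraction of its eigenvalues is bounded below, and
$$\|g_i^\top Ag_i-\operatorname{Tr}\Phi A\|_{L^p}\le C_p\|A\|_F\quad\text{for all }p\text{ and }A.\tag{A.4}$$
Define $\tilde\mu_n$ and $s_n$ as above from the spectral law of $\Phi$, and let $\mathcal S_n=\operatorname{supp}\tilde\mu_n\cup\{0\}$. Let $G$ and $\widetilde G$ be the resolvents of $N^{-1}\sum_i g_ig_i^\top$ and $(g_i^\top g_j/N)_{ij}$.

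For every $D$, with probability $1-O(n^{-D})$ all eigenvalues lie within any fixed distance of $\mathcal S_n$. Uniformly over bounded $z$ at a fixed distance from $\mathcal S_n$ and deterministic unit vectors $a,a'$,
$$a^\top\big(G+(z+zs_n\Phi)^{-1}\big)a'\prec n^{-1/2},\qquad \widetilde G_{ij}-s_n\mathbf 1_{i=j}\prec n^{-1/2},\qquad N^{-1}\operatorname{Tr}\widetilde G-s_n\prec n^{-1}.$$

The cited results assume centered vectors. Multiplying the $g_i$ by independent signs centers them and changes none of these assertions.

We locate $\mathcal S_n$ by the following criterion. Suppose the spectral law of $\Phi$ tends to $\nu$.

**(S)** *If $x\notin\operatorname{supp}\mu\cup\{0\}$ and $\Phi$ has no eigenvalue in a fixed neighborhood of $-1/s(x)$, then a fixed neighborhood of $x$ is eventually disjoint from $\mathcal S_n$.*

Indeed, the finite-$n$ version of $\mathsf z$ and its derivative converge uniformly near $s(x)$, where $\mathsf z'>0$, and [SC95] applies.

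### A.2 Moments of One Neuron

**Lemma 9.** Assume condition (a) of Theorem 6. Then $\|\Phi\|$ is bounded, $g$ satisfies (A.4), and $\|\mathcal T(A)\|\le Cn^{-1/2}\|A\|_F$. Suppose also that $\|A\|$ and $\|a_i\|$ are bounded and $\|a_i\|_\infty\to0$. Then all joint cumulants of orders three and four of the variables $a_i^\top g$ and $n^{-1/2}g^\top Ag$ tend to zero.

**Proof.** We may take $A$ real symmetric and all vectors real. Let $D_1=\operatorname{diag}\sigma'(X^\top w)$. We use the Gaussian inequality $\|f-\mathbb Ef\|_{L^p}\le C_p\|\nabla f\|_{L^p}$.

Since $\nabla(a^\top g)=XD_1a$ and $\|m\|\le C$, we have $\|a^\top g\|_{L^p}\le C_p\|a\|$. Hence $\|\Phi\|\le C$ and $\|Ag\|_{L^p}\le C_p\|A\|_F$. Now $\nabla(g^\top Ag)=2XD_1Ag$ gives (A.4), and Cauchy–Schwarz gives the bound on $\mathcal T$.

Let $f=a^\top g+n^{-1/2}g^\top Ag$ and $y=a+2n^{-1/2}Ag$, with $\|a\|_\infty\to0$. First suppose $\sigma$ is smooth with bounded $\sigma''$. Then $\nabla f=XD_1y$ is bounded in $L^4$, and
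$$\nabla^2f=X\big[\operatorname{diag}(\sigma''(w^\top x_j)y_j)+2n^{-1/2}D_1AD_1\big]X^\top$$
has operator norm tending to zero in $L^4$. By [Cha09, Theorem 2.2], the total variation distance from $f$ to a Gaussian is at most $2\sqrt5\,\|\nabla f\|_{L^4}\|\nabla^2f\|_{L^4}/\operatorname{Var}f$. So every limit law of $f-\mathbb Ef$ is Gaussian, possibly degenerate.

For Lipschitz $\sigma$, take a mollification $\sigma_*$ and shift $g_*=\sigma_*(X^\top w)$ to have mean $m$. The quantity $\varepsilon_*=\sup_{1/2\le t\le2}\|(\sigma'-\sigma_*')(t\xi)\|_{L^4}$ can be made arbitrarily small. The Poincaré inequality gives $\|\operatorname{Cov}(g-g_*)\|\le C\varepsilon_*^2$. Since $\sum_j\|y_j\|_{L^4}^2\le C$, it then gives $\operatorname{Var}(f-f_*)\le C\varepsilon_*^2$. Limit laws of $f-\mathbb Ef$ are therefore again Gaussian.

All centered moments are bounded, so the higher cumulants of $f$ vanish in the limit. Polarization gives the joint statement. ∎

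### A.3 Quadratic Forms in Random Signs

For independent uniform signs $\eta_j$,
$$\Big\|\sum_{j\ne l}C_{jl}\eta_j\eta_l\Big\|_{L^2}\le\sqrt2\,\|C\|_F,\qquad \Big\|\sum C_{j_1\dots j_p}\eta_{j_1}\cdots\eta_{j_p}\Big\|_{L^2}\lesssim n^{p/2}\max|C_{j_1\dots j_p}|.\tag{A.5}$$
The second bound holds because only $O(n^p)$ terms survive in the second moment.

**Lemma 10.** Let $e_1,\dots,e_n\in\mathbb R^k$ be independent, with uniformly bounded moments of every order. Suppose $n^{-1}\sum_j\mathbb Ee_je_j^\top\to I$ and $n^{-1/2}\sum_j(e_je_j^\top-\mathbb Ee_je_j^\top)\Rightarrow\mathcal D$. Let $A$ be an independent symmetric matrix whose law is invariant under conjugation by signed permutations, with $\|A\|=O_{\mathbb P}(1)$. Suppose that, for a convergent deterministic sequence $\alpha$, in probability,
$$\max_j|A_{jj}-\alpha|\to0,\qquad n^{-1/2}(\operatorname{Tr}A-n\alpha)\to0,\qquad n^{-1}\operatorname{Tr}A^2-\alpha^2\to\varsigma^2 .$$
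Then, with independent summands in the limit,
$$n^{-1/2}\Big(\sum_{j,l}A_{jl}e_je_l^\top-\alpha\sum_j\mathbb Ee_je_j^\top\Big)\Rightarrow\alpha\mathcal D+\varsigma\,\mathrm{GOE}.$$

**Proof.** Conjugate $A$ by an independent uniform permutation and independent signs. Over the permutation, $n^{-1/2}\sum_j(A_{jj}-\alpha)e_je_j^\top$ has mean and variance $o_{\mathbb P}(1)$. So the diagonal contributes $\alpha\mathcal D$.

Tested against a symmetric $B$, the off-diagonal part is $\sum C_{jl}\eta_j\eta_l$, where $C_{jl}=n^{-1/2}A_{jl}\,e_j^\top Be_l\,\mathbf 1_{j\ne l}$. We have $\|C\|=\widetilde O(n^{-1/2})$. The permutation mean of $\|C\|_F^2$ tends to $\varsigma^2\operatorname{Tr}B^2$. A transposition changes $\|C\|_F^2$ by $\widetilde O(1/n)$, so exposing the permutation one value at a time bounds its variance by $\widetilde O(1/n)$.

A quadratic form in signs with zero diagonal, $\|C\|\to0$ and convergent variance $2\|C\|_F^2$ is asymptotically normal [dJ87]. This holds conditionally on everything except the signs, which also gives the independence. ∎

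## Appendix B. Proof of the Transfer Theorem

Write $\lambda=\lim\lambda_n$. Then $s(\lambda)=-1/\Lambda$ and $s'(\lambda)=1/(\Lambda^2h)$. Choose a small circle $\Gamma$ about $\lambda$ such that $s$ is analytic and injective on the closed disc and $-1/s$ stays close to $\Lambda$. By (S), Fact 8 applies on $\Gamma$ for $\Phi$, and on the whole disc for $\Phi_\perp$. Put
$$\Pi=-(z+zs\Phi)^{-1},\qquad \Pi_\perp=-(z+zs\Phi_\perp)^{-1},\qquad \varpi=-\frac1{z(1+\Lambda s)}.$$
On $\Gamma$ we have $\Pi=\varpi VV^\top+\Pi_\perp(I-VV^\top)+o(1)$. The matrix $\Pi_\perp$ is analytic in the disc, and
$$1+\Lambda s(z)\sim\frac{z-\lambda}{\Lambda h}\qquad(z\to\lambda).\tag{B.1}$$

### B.1 Reduction to a Small Matrix

Let $\widehat P$ be the spectral projector of $K$ inside $\Gamma$. Fact 8 and (B.1) give
$$a^\top\widehat Pa'=\varphi\,a^\top VV^\top a'+o_{\mathbb P}(1).$$
In particular $\widehat P$ has rank at least $k$. The compression of $K$ to $V^\perp$ has no eigenvalue in the disc, so by interlacing the rank is exactly $k$.

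Let $O_n$ be the orthogonal polar factor of $V^\top\widehat V$. The last display gives the eigenvector assertion. It remains to find the limit of
$$\mathcal M=\frac{\sqrt n}{\varphi}V^\top(K-\lambda_n)\widehat PV=-\frac{\sqrt n}{2\pi i\varphi}\oint_\Gamma(z-\lambda_n)V^\top G(z)V\,dz .\tag{B.2}$$
Once $\mathcal M$ is tight, it equals $O_n\operatorname{diag}(\sqrt n(\hat\lambda_i-\lambda_n))O_n^\top+o_{\mathbb P}(1)$.

### B.2 A Gaussian Comparison Model

Replace the neurons by independent copies of $g'\sim\mathcal N(m',\Phi-m'm'^\top)$, where $m'=VV^\top m$. This covariance is block diagonal with blocks $\operatorname{Cov}(V^\top g)$ and $\Phi_\perp$, so it is positive semidefinite. Moreover $\mathbb Eg'g'^\top=\Phi$.

Let $\Xi$ and $H$ have rows $V^\top g_i'$ and $(I-VV^\top)g_i'$. They are independent, and $H$ is centered. The Schur complement formula gives
$$V^\top G(z)V=-z^{-1}F(z)^{-1},\qquad F(z)=I+N^{-1}\Xi^\top(HH^\top/N-z)^{-1}\Xi .$$

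By the definition of $\lambda_n$, the transform $s_n$ associated with $\Phi_\perp$ equals $-1/\Lambda$ at $\lambda_n$. Apply Lemma 10 in dimension $N$, with $e_i=\Lambda^{-1/2}V^\top g_i'$, $\alpha=-1/\Lambda$ and $\varsigma^2=\Lambda^{-2}(h^{-1}-1)$. The variance of $g'^\top VBV^\top g'$ tends to $2\Lambda^2\operatorname{Tr}B^2-2(\mathbf p^\top B\mathbf p)^2$. Therefore
$$-\Lambda\sqrt n\,F(\lambda_n)-\mathcal P\Rightarrow\sqrt\phi\,\mathcal G .$$

The same lemma at other real points, with Vitali's theorem, shows that $F\to(1+\Lambda s)I$ uniformly on the disc. Write $F(z)=F(\lambda_n)+(z-\lambda_n)F_1(z)$. Then $F_1^{-1}$ is bounded and analytic, and $F_1(\lambda_n)^{-1}\to\Lambda hI$. On $\Gamma$,
$$(z-\lambda_n)F^{-1}=F_1^{-1}-\frac{F_1^{-1}F(\lambda_n)F_1^{-1}}{z-\lambda_n}+O_{\mathbb P}(1/n).$$
Inserting this in (B.2) gives $\mathcal M=-\Lambda h\sqrt nF(\lambda_n)+o_{\mathbb P}(1)$. For Gaussian neurons, then,
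$$\mathcal M-h\mathcal P\Rightarrow h\sqrt\phi\,\mathcal G.\tag{B.3}$$

### B.3 Replacing One Neuron

Fix a real symmetric $B$. Let $f$ be $\operatorname{Tr}B\mathcal M$ with the arcs $|\operatorname{Im}z|<1/N$ removed from (B.2). Then $f$ is real and equals $\operatorname{Tr}B\mathcal M+O_{\mathbb P}(n^{-1/2})$. On the remaining arcs, all resolvents and inverse denominators below are deterministically $O(N)$. The exceptional events of Fact 8 are thus negligible in expectations.

Consider any mixture of true and Gaussian neurons, and single out one neuron $g$ of either type. Let $A=A(z)$ be the resolvent without it, and put
$$\ell=V^\top Ag,\qquad Q=\frac{g^\top Ag-\operatorname{Tr}\Phi A}{\sqrt n},\qquad y=\frac1{1+N^{-1}\operatorname{Tr}\Phi A}.$$
By the Sherman–Morrison formula, inserting this neuron changes $f$ by
$$\Delta=\frac{\sqrt n}{2\pi i\varphi N}\int(z-\lambda_n)\,\ell^\top B\ell\,\Big(y-\frac{\sqrt n}{N}y^2Q\Big)dz+O_\prec(N^{-3/2}).\tag{B.4}$$
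In particular $\Delta\prec N^{-1/2}$. The errors below hold in $L^2$, uniformly in $z$ and in the mixture. Fact 8 gives
$$y=-zs+o(1),\qquad\max_{j,a}|(AV)_{ja}|=o(1),\qquad V^\top Aa=\varpi V^\top a+o(1)\tag{B.5}$$
for bounded deterministic $a$. Hence $\mathbb E_g\ell=\varpi\mathbf p+o(1)$ for both types of neuron.

We also need
$$\mathcal T(A)=\mathcal T(\Pi_\perp)+o(1).\tag{B.6}$$
Fact 8 gives $\|\mathbb EA-\Pi\|=o(1)$, so $\|\mathbb EA-\Pi_\perp\|_F=o(\sqrt n)$. Lemma 9 then controls $\mathcal T(\mathbb EA-\Pi_\perp)$.

For the fluctuation, fix a deterministic $T$. Deleting another neuron $\bar g$ changes $\operatorname{Tr}TA$ by $\bar g^\top A'TA'\bar g/(N+\bar g^\top A'\bar g)$, where $A'$ is the new resolvent. By (A.4), this is within $O_\prec(\|T\|_F/N)$ of a quantity independent of $\bar g$. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{Tr}TA\prec\|T\|_F^2/N$. Each of the $n$ coordinates of $\mathcal T(A)$ has this form with $\|T\|_F^2\le C/n$. Thus $\mathbb E\|\mathcal T(A-\mathbb EA)\|^2\prec1/N$, proving (B.6).

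*Second moment of $\Delta$.* For the two types of neuron, the vectors $\ell(z),\ell(z')$ have equal second moments and asymptotically equal means. Their cumulants of orders three and four are $o(1)$, by (B.5) and Lemma 9. The two values of $\mathbb E_g\Delta^2$ therefore differ by $o(1/N)$.

*First moment of $\Delta$.* The term without $Q$ in (B.4) has exactly the same mean for both types. For a true neuron, Lemma 9, (B.5) and (B.6) give
$$\mathbb E_g[\ell^\top B\ell\,Q]=2(\mathbb E_g\ell)^\top BV^\top A\,\mathcal T(A)+o(1)=2\varpi^2\,\mathbf p^\top BV^\top\mathcal T(\Pi_\perp)+o(1).$$
For a Gaussian neuron this expectation is $o(1)$, because $\operatorname{Cov}(g',g'^\top Ag')=2\operatorname{Cov}(g')Am'$ is bounded. The true mean of $\Delta$ thus exceeds the Gaussian mean by $(\mathfrak d+o(1))/N$, where
$$\mathfrak d=\lim_{n\to\infty}\ -\frac{2\phi}{2\pi i\varphi}\oint_\Gamma\frac{(z-\lambda)s^2}{(1+\Lambda s)^2}\,\mathbf p^\top BV^\top\mathcal T(\Pi_\perp)\,dz=2\phi h\,\mathbf p^\top B\mathbf q .$$
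The residue is computed from (B.1) and $\Pi_\perp(\lambda)=-(\Lambda/\lambda)(\Lambda-\Phi_\perp)^{-1}$.

Expand $e^{i\Delta}$ to second order. Replacing one Gaussian neuron by a true one multiplies $\mathbb Ee^{if}$ by $e^{i\mathfrak d/N}$, up to an additive $o(1/N)$. After $N$ replacements the factor is $e^{i\mathfrak d}$ and the error is $o(1)$. With (B.3), this proves Theorem 6. ∎

## Appendix C. Proof for the Population Cluster

### C.1 The Spherical Gram Matrix

After a rotation, $x_j=(\chi_j/\sqrt d,\ \sqrt{t_j}\,\vartheta_j)$. The $\vartheta_j$ are independent and uniform on $S^{d'-1}$, and independent of all $\chi_l,t_l$. Define
$$R_{jl}=\vartheta_j^\top\vartheta_l\,\mathbf 1_{j\ne l},\qquad S_{jl}=x_j^\top x_l\,\mathbf 1_{j\ne l},\qquad E_{jl}=(R_{jl}^2-1/d')\mathbf 1_{j\ne l},\qquad \Sigma_0=I+b^2R .$$
Entrywise, $R$ and $S$ are $\widetilde O(n^{-1/2})$, while $E$ and $S-R$ are $\widetilde O(1/n)$. The matrix $I+R$ is within $o_{\mathbb P}(1)$ of a Wishart matrix. So the spectral law of $\Sigma_0$ tends to $\nu$, and its spectrum lies within $o_{\mathbb P}(1)$ of $\operatorname{supp}\nu$.

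We use [Ver12, Theorem 5.62]. It states that the normalized Gram matrix $M$ of $n$ independent isotropic vectors of constant length, in dimension at least $n$, satisfies
$$\mathbb E\|M-I\|\le C\Big(\log n\cdot\mathbb E\max_j\sum_{l\ne j}M_{jl}^2\Big)^{1/2}.$$
Apply it to the spherical harmonics of degrees two and three. Their normalized kernels are $(d't^2-1)/(d'-1)$ and $((d'+2)t^3-3t)/(d'-1)$. This gives
$$\|E\|=\widetilde O(n^{-1/2}),\qquad\|R^{\odot3}\|=\widetilde O(1/n).\tag{C.1}$$

Let $G_0=(\Lambda-\Sigma_0)^{-1}$. Fact 8, applied to the vectors $\sqrt{d'}\vartheta_j$, gives
$$\max_{j,l}\big|(G_0)_{jl}-\theta^{-1}\mathbf 1_{j=l}\big|=\widetilde O(n^{-1/2}),\qquad\operatorname{Tr}G_0=n/\theta+\widetilde O(1).\tag{C.2}$$
Replacing $\vartheta_j$ by $\eta_j\vartheta_j$ preserves the joint law. It fixes $\delta,\chi,E$ and multiplies $(G_0)_{jl}$ by $\eta_j\eta_l$. By (A.5), vectors $a,a'$ determined by $(\delta,\chi,E)$ therefore satisfy
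$$a^\top G_0a'=\theta^{-1}a^\top a'+\widetilde O(n^{-1/2})\|a\|\|a'\|.\tag{C.3}$$
Hoeffding's inequality in the signs gives $\max|(G_0U)_{ja}|=\widetilde O(n^{-1/2})$. The argument for (C.3) at nonreal points, with Vitali's theorem, gives
$$U^\top(x-\Sigma_0)^{-1}U\to\mathsf g(x)I\quad\text{locally uniformly off }\operatorname{supp}\nu.\tag{C.4}$$

Finally, we have $b^2RG_0=(\Lambda-1)G_0-I$ and $(R^2)_{jj}=\psi+\widetilde O(n^{-1/2})$. Hence, up to $\widetilde O(n^{-1/2})$,
$$\theta(RG_0)_{jj}=\omega,\qquad\theta(RG_0R)_{jj}=\psi+\psi\omega+\omega^2,\qquad\theta\,U^\top RG_0U=\omega I .\tag{C.5}$$
When $b=0$, these follow directly from $G_0=I/\theta$.

### C.2 Expansion of the Population Kernel

Put $\epsilon=\sqrt{2/d}$, $D=\operatorname{diag}(\delta_j)$ and $\Theta=\operatorname{diag}(\theta_a)$. Also put
$$\gamma_0=\mathbb E[\xi\sigma'\sigma]=\tfrac12\mathbb E[\mathrm{He}_2\,\sigma^2],\qquad\gamma_1=b\,\mathbb E[\xi^2\sigma']=b(b+\sigma_3),$$
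so that $\gamma=\gamma_0+\omega\gamma_1$.

**Lemma 11.** We have $\Phi=\Sigma_0+LL^\top+\mathcal E+\widetilde O(1/n)$, where
$$\mathcal E=\epsilon\gamma_0D+\tfrac12\epsilon\gamma_1(DR+RD)+\tfrac12c^2E=\widetilde O(n^{-1/2}).$$
The matrix $L$ has rows $n^{-1/2}(\Theta^{1/2}e_j+\epsilon f_j)^\top$, with
$$f_j=\sqrt{\psi/2}\,\Big(\big(c+\tfrac{\sigma_4}2\big)\delta_j,\ \ \tfrac c2(|\chi_j|^2-2)+\tfrac{\sigma_4}4\delta_j^2,\ \ \tfrac{\sigma_3}{\sqrt2}\delta_j\chi_j\Big).$$
Its second column is $m+\widetilde O(1/n)$.

**Proof.** Let $A_p(q)=q^{-p/2}\mathbb E[\mathrm{He}_p(\xi)\sigma(\sqrt q\,\xi)]$. This function is smooth for $q>0$, and the heat equation gives $A_p'=A_{p+2}/2$. Write $a_{p,j}=A_p(\|x_j\|^2)$. We have
$$\|x_j\|^2-1=\epsilon\delta_j+\tfrac12\epsilon^2(|\chi_j|^2-2)+\widetilde O(n^{-3/2}),\qquad t_j=1+\epsilon\delta_j+\widetilde O(1/n).$$
On the diagonal, $\Phi_{jj}=1+\epsilon\gamma_0\delta_j+\widetilde O(1/n)$. Off the diagonal, Mehler's formula gives
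$$\Phi_{jl}=\sum_{p\le3}\frac{a_{p,j}a_{p,l}}{p!}S_{jl}^p+\widetilde O(n^{-2}),\qquad S_{jl}=\sqrt{t_jt_l}\,R_{jl}+\frac{\chi_j^\top\chi_l}{d}.$$
The remainder has norm $\widetilde O(1/n)$. So do the diagonals of the low-rank terms below, which we may therefore add.

- For $p=0$ we get $mm^\top$. Expanding $m_j=a_{0,j}$ to second order gives the second column of $L$.
- For $p=1$, the vectors $a_{1,j}\chi_j/\sqrt d$ give the last two columns. Since $a_{1,j}\sqrt{t_j}=b+\frac12\epsilon(b+\sigma_3)\delta_j+\widetilde O(1/n)$, the rest is $b^2R+\frac12\epsilon\gamma_1(DR+RD)+\widetilde O(1/n)$.
- For $p=2$, the terms containing $\chi_j^\top\chi_l/d$ have norm $\widetilde O(1/n)$, because $\|R\|$ is bounded. Write $R_{jl}^2=1/d'+E_{jl}$. The constant gives the first column, with entries $t_ja_{2,j}/\sqrt{2d'}$. By (C.1), the rest is $\frac12c^2E+\widetilde O(1/n)$.
- For $p=3$, the entries are $\sigma_3^2R_{jl}^3/6+\widetilde O(n^{-2})$, and (C.1) applies. ∎

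Condition (a) of Theorem 6 follows. Suppose $x\notin\operatorname{supp}\nu$ and $\theta_a\mathsf g(x)\ne1$ for all $a$. Then (C.4) and the Woodbury formula bound $(x-\Sigma_0-LL^\top)^{-1}$, so $\Phi$ has no eigenvalue near $x$.

### C.3 The Population Eigenspace and Its Fluctuations

The same argument shows that $\Sigma_0+L_{J^c}L_{J^c}^\top$ has no eigenvalue near $\Lambda$. By interlacing, $\Phi$ has at most $k$ eigenvalues there.

Let $Z=G_0L_J$, and let $I_J$ consist of the columns of $I_4$ indexed by $J$. By Lemma 11 and (C.3),
$$(\Phi-\Lambda)Z=L(L^\top G_0L_J-I_J)+\mathcal EZ+\widetilde O(1/n)=\widetilde O(n^{-1/2}).\tag{C.6}$$
By (C.4) and (A.2), $Z^\top Z\to(\theta\dot\Lambda)^{-1}I$. So $\Phi$ has exactly $k$ eigenvalues near $\Lambda$, and their projector $P$ satisfies $(I-P)Z=\widetilde O(n^{-1/2})$. Take
$$V=PZ(Z^\top PZ)^{-1/2}=\theta\dot\Lambda^{1/2}G_0U_J+o_{\mathbb P}(1).\tag{C.7}$$
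This proves delocalization. With (C.3), it also gives the stated limits of $U_J^\top V$ and $V^\top m$.

Multiplying (C.6) by $Z^\top P$ gives
$$Z^\top P(\Phi-\Lambda)Z=L_J^\top G_0L_J-I+Z^\top\mathcal EZ+\widetilde O(1/n).\tag{C.8}$$
The limit of $\mathcal P/(\theta\dot\Lambda)$ is the limit of $\sqrt n$ times (C.8). It has four parts. Write $\mathsf J=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$.

*The Gaussian part.* We have $n^{-1}\sum_j\mathbb Ee_je_j^\top=I$ exactly. By Lemma 10 and (C.2),
$$\sqrt n(\theta U^\top G_0U-I)\Rightarrow\mathcal D+(1/\dot\Lambda-1)^{1/2}\,\mathrm{GOE}.$$
The variables $\delta_j,\chi_{j1},\chi_{j2}$ are independent, and $\delta_j$ is asymptotically standard normal. Averaged over $j$, the variances of
$$\delta_j,\quad\delta_j^2,\quad\chi_{j1}/\sqrt\kappa,\quad\delta_j\chi_{j1}/\sqrt\kappa,\quad\chi_{j1}^2/\kappa,\quad\chi_{j1}\chi_{j2}/\kappa$$
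tend to $1,\ 2,\ 1-\rho,\ 1,\ 2(1-\rho^2),\ 1-\rho^2$. The averaged covariances between distinct entries vanish, by independence or by reflection symmetry. So $\mathcal D$ has independent Gaussian entries with variances $(1+\mathbf 1_{a=a'})(1-\mathsf C^0_{aa'})$.

*The correction to $L$.* By (C.3), it contributes the $J$-block of $\sqrt{2\psi/\theta}\;n^{-1}\sum_j(e_jf_j^\top+f_je_j^\top)$, up to $o_{\mathbb P}(1)$. By the law of large numbers and $\mathbb E|\chi_j|^2=2+r^2$, only the $(1,2)$ entry and its transpose survive. When $\theta=\tau$, their limit is $\sqrt{2\psi}\,(\kappa+3\sigma_4/(4c))$.

*The terms containing $D$.* Let $G^o$ be the off-diagonal part of $G_0$, so $G_0=\theta^{-1}I+G^o+\widetilde O(n^{-1/2})$. The $\delta_j$ are centered and independent of $R$, so every entry of $G^oDG^o$ is $\widetilde O(n^{-1/2})$. Sign randomization and (A.5) show that $U^\top G^oDG^oU$ and $U^\top DG^oU$ are $\widetilde O(n^{-1/2})$. Since $U_J^\top DU_J\to\mathsf J$,
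$$U_J^\top G_0DG_0U_J\to\theta^{-2}\mathsf J,\qquad b^2U_J^\top G_0DRG_0U_J\to b^2\omega\theta^{-2}\mathsf J .$$
The second limit uses the identity preceding (C.5). These terms contribute $\sqrt{2\psi}\,(\gamma/\theta)\mathsf J$.

*The term containing $E$.* The entries of $E$ above the diagonal are centered, uncorrelated and independent of $U$. Hence $U^\top EU=O_{\mathbb P}(1/n)$. The first bound of (A.5), with (C.1), gives $U^\top EG^oU=\widetilde O(1/n)$. Each entry of $U^\top G^oEG^oU$ is a quartic form in the signs with coefficients $\widetilde O(n^{-3})$, so it is $\widetilde O(1/n)$ by the second bound. This term contributes nothing.

Adding the four parts proves Proposition 7(ii).

### C.4 The Centering

The matrix $\mathcal B=\Phi_\perp-\Sigma_0$ is the sum of $\mathcal E$, a matrix of bounded rank and norm, and an $\widetilde O(1/n)$ error. Thus $\|\mathcal B\|_F=\widetilde O(1)$. The resolvent identity gives
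$$\|(\Lambda-\Phi_\perp)^{-1}-G_0\|_F=\widetilde O(1),\qquad\operatorname{Tr}(\Lambda-\Phi_\perp)^{-1}=\operatorname{Tr}G_0+\operatorname{Tr}G_0^2\mathcal E+\widetilde O(1).\tag{C.9}$$
The $D$-terms of $\operatorname{Tr}G_0^2\mathcal E$ have the form $\epsilon\sum_j\delta_jy_j$ with bounded $y_j$ independent of $\delta$, so they are $O_{\mathbb P}(1)$. The $E$-term is $\widetilde O(n^{-1/2})$ by (A.5). With (C.2),
$$\lambda_n=\Lambda\big(1-\phi+\Lambda N^{-1}\operatorname{Tr}(\Lambda-\Phi_\perp)^{-1}\big)=\lambda+\widetilde O(1/n).$$
This completes Proposition 7(i).

### C.5 The Skewness Vector

By Lemma 9, (C.7) and (C.9), it suffices to compute $u^\top\mathcal T(G_0)$ for each column $u$ of $\theta\dot\Lambda^{1/2}G_0U_J$. In this subsection $k$ is a summation index. Let $T_{jkl}$ be the third central moments of $g$. Then
$$\sqrt n\,u^\top\mathcal T(G_0)=\sum_{j,k,l}u_j(G_0)_{kl}T_{jkl}+O_{\mathbb P}(1),\tag{C.10}$$
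where the last term is $2u^\top\operatorname{Cov}(g)G_0m$.

Expand $T_{jkl}$ in the off-diagonal covariances $S$. Differentiating a Gaussian density in $S_{jk}$ is the same as applying $\partial_j\partial_k$, so this needs no smoothness of $\sigma$. For distinct indices, the coefficient of $S_{jk}^pS_{jl}^qS_{kl}^t$ is
$$\frac{a_{p+q,j}\,a_{p+t,k}\,a_{q+t,l}}{p!\,q!\,t!},$$
with $a_{0,\cdot}$ replaced by zero. For a repeated index, we use the Hermite coefficients of the squared centered activation.

Put $b'=\mathbb E[\xi\sigma^2]$, $s_0=\mathbf 1^\top u$ and $s_1=\mathbf 1^\top Ru$. The table lists the terms that matter and their contributions to $\theta$ times (C.10). A star means that the contribution includes the term obtained by exchanging $k$ and $l$.

| Indices | Term of $T_{jkl}$ | Contribution, up to $\widetilde O(1)$ |
|---|---|---|
| $j=k=l$ | $\mathbb E\sigma^3$ | $s_0\,\mathbb E\sigma^3$ |
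| $j\ne k=l$ | $bb'S_{jk}+c\gamma_0S_{jk}^2$ | $bb's_1+c\psi\gamma_0s_0$ |
| $j=k\ne l$ (∗) | $bb'S_{jl}$ | $2bb'\omega s_0$ |
| distinct | $cb^2S_{jk}S_{jl}$ | $cb^2(\psi\omega+\omega^2)s_0$ |
| distinct (∗) | $cb^2S_{jk}S_{kl}$ | $2cb^2\omega s_1$ |
| distinct (∗) | $\frac12cb\sigma_3S_{jk}^2S_{kl}$ | $c\psi b\sigma_3\omega s_0$ |

*The listed terms.* Allowing $j=l$ in the last two rows costs $\widetilde O(1)$. Each sum then has the form $\sum_jy_jM_{jj}$, with
$$y\in\{u,\ Su,\ S^{\odot2}u\},\qquad M\in\{G_0,\ SG_0,\ SG^oS\}.$$
The true coefficients are products of one-index factors, each within $\widetilde O(n^{-1/2})$ of its tabulated value. Replacing them, and replacing $S$ by $R$ inside $M$, changes $y$ by $\widetilde O(n^{-1/2})$ in norm and $M$ by $\widetilde O(1)$ in Frobenius norm. This costs $\widetilde O(1)$.

By (C.2) and (C.5), the diagonal entries of the three matrices $\theta M$ are then $1$, $\omega$ and $\psi\omega+\omega^2$, up to $\widetilde O(n^{-1/2})$. The three values of $\mathbf 1^\top y$ are $s_0$, $s_1$ and $\psi s_0$, up to $\widetilde O(1)$. For the second value we use $\|(S-R)\mathbf 1\|=\widetilde O(1)$, which follows from $\sum_j\chi_j=O_{\mathbb P}(\sqrt n)$.

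*The omitted terms.* The entries of $u$, $S$ and $G^o$ are $\widetilde O(n^{-1/2})$. Taking absolute values bounds the remainders in the first three rows by $\widetilde O(1)$. It does the same for the remainder of degree four at distinct indices.

Up to exchanging $k$ and $l$, three cubic monomials remain: $S_{jk}S_{kl}S_{jl}$, $S_{jk}S_{kl}^2$ and $S_{jk}^2S_{jl}$. Making their coefficients constant and dropping the distinctness restriction costs $\widetilde O(1)$. Their sums become
$$\sum_ju_j\big(S(G_0\odot S)S\big)_{jj},\qquad\sum_k(Su)_k\sum_l(G_0)_{kl}S_{kl}^2,\qquad\sum_ju_j\sum_kS_{jk}^2(G_0S)_{kj}.$$
The first is $\widetilde O(1)$ because $\|G_0\odot S\|_F=\widetilde O(1)$. In the other two, Cauchy–Schwarz bounds each inner sum by $\widetilde O(n^{-1/2})$, so they are also $\widetilde O(1)$.

*Summation.* For the column indexed by $a$, (C.3) and (C.5) give $s_0/\sqrt n\to\dot\Lambda^{1/2}\mathbf 1_{a=1}$ and $s_1=\omega s_0+\widetilde O(1)$. Up to $\widetilde O(1)$, the table therefore sums to
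$$s_0\big(\mathbb E\sigma^3+3bb'\omega+3cb^2\omega^2+c\psi(\gamma_0+\omega\gamma_1)\big)=s_0\big(\mathbb E\tilde\sigma^3+c\psi\gamma\big).$$
This proves Proposition 7(iii). ∎

## Appendix D. Proof of the Main Results

**Proof of Theorem 3.** For (i), take $x$ outside the stated set and put $x'=-1/s(x)\notin\operatorname{supp}\nu$. If $\theta_a\mathsf g(x')=1$, then (A.1), (A.2) and $\mathsf z'(s(x))>0$ make $\theta_a$ supercritical with $\lambda(\theta_a)=x$, which is excluded. So $\Phi$ has no eigenvalue near $x'$, by Proposition 7. The sets $\mathcal S_n$ are bounded, and (S), Fact 8 and compactness give (i).

By Proposition 7, the hypotheses of Theorem 6 hold uniformly on sets of data matrices whose probability is arbitrarily close to one. The theorem applies to every sequence from those sets, and hence uniformly on them. Since $\varphi\dot\Lambda\to\Lambda\dot\lambda/\lambda$, we obtain (ii).

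The conditional limit in Theorem 6 does not depend on $X$, so $\mathcal G$ is independent of the limit of $\mathcal P$. Dividing by $\theta\dot\lambda=h\theta\dot\Lambda$ gives
$$\mathcal X=\lim\frac{\mathcal P}{\theta\dot\Lambda}+\frac{\phi(\mathbf p\mathbf q^\top+\mathbf q\mathbf p^\top)}{\theta\dot\Lambda}+\frac{\sqrt\phi\,\mathcal G}{\theta\dot\Lambda}.$$
The last matrix has independent entries. Their variances are $(1+\mathbf 1_{a=a'})\phi\Lambda^2/(h\theta^2\dot\Lambda^2)$, reduced by $2\phi$ in position $(2,2)$. Proposition 7(ii) and (A.3) now give the stated variances.

The middle matrix vanishes unless $\theta=\tau$, in which case it is $\phi\tau^{-3/2}(\mathbb E\tilde\sigma^3+c\psi\gamma)\mathsf J$. Since $\tau^{-1/2}=\sqrt{2\psi}/(c\psi)$, adding the population mean gives (4.1). ∎

**Proof of Corollaries 4 and 5.** For a symmetric $2\times2$ matrix $M$ whose top eigenvector has angle $\alpha$, half the eigenvalue gap times $e^{2i\alpha}$ equals $(M_{11}-M_{22})/2+iM_{12}$. This gives Corollary 4(i) and Corollary 5. Multiplying the density of $\zeta$ at the origin by $\pi t^2$ gives Corollary 4(ii).

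The top eigenvalue of $\mathcal X$ is $\frac12\operatorname{Tr}\mathcal X+|\zeta|$. Gaussian regression gives $\frac12\operatorname{Tr}\mathcal X=Y+a\operatorname{Re}\zeta$, with $Y$ independent of $\zeta$ and $|a|<1$. The variable $a\operatorname{Re}\zeta+|\zeta|$ is nonnegative and nonconstant, so it is not Gaussian. By Cramér's decomposition theorem, neither is its sum with $Y$.

Finally, let $r=0$ and $c^2>2b^2$. Then $\beta=b^2\psi$ is not supercritical, and $\tau>b^2\psi$. Both $\dot\Lambda$ and $h$ are nondecreasing on $[\tau,\infty)$, so every $\theta\ge\tau$ is supercritical. Hence $[\lambda(\tau),\infty)$ is disjoint from $\operatorname{supp}\mu$, and Theorem 3(i) shows that $\hat\lambda_1$ is the largest eigenvalue. ∎
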